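\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\offdiag}{\operatorname{offdiag}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\title{An elementary proof that the principal square root\\ of an M-matrix with a triplet has a triplet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An M-matrix $A$ has a triplet representation when $A\bu\ge0$ for some vector $\bu>0$. Bini, Iannazzo, Meini and Meng proved that such a matrix, even if singular and reducible, has a principal square root, which is again an M-matrix with a triplet representation. A short self-contained proof of this theorem is given. The classical binomial iteration is confined to one compact set of polynomials in $A$, closed under multiplication, and all the conclusions follow from the fact that its limit is a fixed point in this set. No normal form, no Perron--Frobenius theory and no earlier theorem on M-matrices or matrix functions is used.
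\end{abstract}

\section{Introduction}\label{sec:intro}

M-matrices are the real matrices $\alpha I-B$ in which $B$ has nonnegative entries and spectral radius $\rho(B)\le\alpha$. Many of those met in applications, graph Laplacians among them, come with a positive vector $\bu$ for which $\bv=A\bu$ is nonnegative. These two vectors and the off-diagonal entries determine $A$, and form a \emph{triplet representation} of it. Working with the triplet, one can perform Gaussian elimination without cancellation, and so obtain even very small quantities with high relative accuracy \cite{alfa,toolbox}.

Bini, Iannazzo, Meini and Meng \cite{bimm} brought this technique to the matrix square root. The theorem behind their algorithms \cite[Thm.~9]{bimm} says that, for an M-matrix $A$ with a triplet, the principal square root $A^{1/2}$ exists and is an M-matrix with a triplet. The delicate case is that of a singular reducible $A$. Their proof, the only complete one known to us, characterizes the existence of a triplet through the Frobenius normal form and checks the characterization on the blocks of $A^{1/2}$. That $A^{1/2}$ exists, and that it is an M-matrix, are drawn from the theory of primary solutions of matrix equations and from the work of Alefeld and Schneider \cite{as}.

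In this paper we prove the whole theorem from the definitions. After scaling $A$ so that $C=I-A\ge0$, we consider the nonnegative matrices $Y$ that are \emph{polynomials in $A$} and satisfy $Y\bu\le\bu$. The map $Y\mapsto\frac12(C+Y^2)$ has a fixed point $G$ among them, and $I-G$ has all the required properties.

The ingredients have a long history. The iteration of this map, known as the binomial iteration \cite[Sec.~6.8.1]{higham}, is the textbook construction of the square root of a positive operator, where one also uses that the iterates are polynomials in the operator \cite[Sec.~104]{rn}. It was applied to M-matrices in \cite{as}. Bounding the iterates by means of a positive vector is the argument used by Guo \cite[Lemma~1]{guo} for algebraic Riccati equations; for the square root, with $A\bu=0$, the bound appears in \cite[Thm.~2]{bimm2}. Our contribution is to notice that these ingredients, put together, prove the entire theorem, so that the structure of $A$ and of its zero eigenvalue need not be studied first.

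Section~\ref{sec:prel} fixes the definitions and Section~\ref{sec:sqrt} contains the proof. In Section~\ref{sec:comp} we compare it with the earlier arguments, and in Section~\ref{sec:conc} we draw some conclusions.

\section{Preliminaries}\label{sec:prel}

\subsection{M-matrices and triplet representations}

Inequalities between matrices or vectors are understood entry by entry. A matrix $A\in\R^{n\times n}$ is an \emph{M-matrix} if $A=\alpha I-B$ with $B\ge0$ and $\rho(B)\le\alpha$. We write $\offdiag(A)$ for $A$ with its diagonal replaced by zeros. A \emph{triplet representation} of the M-matrix $A$ is a triple
\[
(-\offdiag(A),\bu,\bv),\qquad \bu>0,\quad \bv=A\bu\ge0 .
\]

\subsection{Principal square roots}

Following \cite{bimm}, we call $X$ a \emph{principal square root} of $A$ if $X^2=A$, the matrix $X$ is a polynomial in $A$, and every nonzero eigenvalue of $X$ has positive real part. Lemma~\ref{lem:unique} below justifies the notation $X=A^{1/2}$.

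We denote by $\R[A]$ the set of polynomials in $A\in\R^{n\times n}$ with real coefficients. It is a linear subspace of $\R^{n\times n}$, and therefore a closed set.

\section{The square root of an M-matrix with a triplet}\label{sec:sqrt}

The uniqueness of the principal square root is well known and has nothing to do with M-matrices. We include a proof, so that nothing has to be quoted. The treatment of the root $0$ follows the end of the proof of \cite[Lemma~6]{bimm}.

\begin{lemma}\label{lem:unique}
A square matrix $A$ has at most one principal square root.
\end{lemma}

\begin{proof}
Let $p(A)$ and $q(A)$ be principal square roots, with $p,q\in\mathbb C[z]$. The minimal polynomial $\mu$ of $A$ divides $p^2-z$ and $q^2-z$, hence also $(p-q)(p+q)$. Let $\lambda$ be a root of $\mu$ of multiplicity $m$. If $\lambda\ne0$, then $p(\lambda)$ and $q(\lambda)$ are nonzero eigenvalues of $p(A)$ and $q(A)$. Their sum has positive real part, so $(z-\lambda)^m$ divides $p-q$. If $\lambda=0$, then $p(0)=q(0)=0$. Thus $0$ is a simple root of $p^2-z$, so $m=1$, and again $(z-\lambda)^m$ divides $p-q$. Therefore $\mu$ divides $p-q$, that is, $p(A)=q(A)$.
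\end{proof}

We come to the theorem of \cite{bimm}, stated so as to show that the vector $\bu$ can be kept.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be an M-matrix such that $A\bu\ge0$ for a vector $\bu>0$. Then $A^{1/2}$ exists, is an M-matrix, and satisfies $A^{1/2}\bu\ge0$. In particular, it has the triplet representation $(-\offdiag(A^{1/2}),\bu,A^{1/2}\bu)$.
\end{theorem}

\begin{proof}
Dividing $A$ by $s>0$, and its square roots by $\sqrt s$, affects neither the hypotheses nor the conclusions. Taking $s\ge\max_i a_{ii}$, we may assume that $C=I-A\ge0$. Let
\begin{equation}\label{eq:K}
\K=\{\,Y\in\R[A]\ :\ Y\ge0,\ \ Y\bu\le\bu\,\}.
\end{equation}
This set contains $0$ and $C$. It is closed, and it is bounded because $0\le y_{ij}\le u_i/u_j$. It is convex, and it contains the product of any two of its elements because $YZ\bu\le Y\bu\le\bu$.

Hence $F(Y)=\frac12(C+Y^2)$ maps $\K$ into itself. Since $F$ preserves inequalities between nonnegative matrices and $0\le F(0)$, the bounded sequence $0,F(0),F(F(0)),\ldots$ is nondecreasing. Its limit $G$ lies in $\K$ and satisfies $2G=C+G^2$. For $X=I-G$ this gives
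\[
X^2=I-2G+G^2=A,\qquad X\in\R[A],\qquad X\bu\ge0 .
\]

All the powers of $G$ lie in the bounded set $\K$, so $\rho(G)\le1$. As $G\ge0$, the matrix $X=I-G$ is an M-matrix. Its eigenvalues lie in the disk $|z-1|\le1$, whose nonzero points have positive real part. Thus $X=A^{1/2}$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}
In \cite{bimm} one must know that $A$ is nonsingular, or has a semisimple zero eigenvalue, before $A^{1/2}$ can be introduced. Here this is a by-product: once a principal square root $p(A)$ has been found, the proof of Lemma~\ref{lem:unique}, with $q=p$, shows that $0$ is at most a simple root of $\mu$.
\end{remark}

\begin{remark}
The order is used in the second paragraph of the proof only to produce a fixed point. Since $\K$ is nonempty, compact and convex, Brouwer's theorem produces one as well, and the rest of the proof applies to any fixed point in $\K$. We chose monotone convergence because it is more elementary.
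\end{remark}

\begin{remark}
The third member of the triplet can be obtained from $C=I-A\ge0$, $\bu$ and $\bv=A\bu$ without subtractions. Let $G_0=0$, $G_{k+1}=F(G_k)$ and $\bw_k=(I-G_k)\bu$. From $2(I-G_{k+1})=A+(I+G_k)(I-G_k)$ we get
\[
\bw_0=\bu,\qquad \bw_{k+1}=\tfrac12\,(\bv+\bw_k+G_k\bw_k),\qquad \lim_{k\to\infty}\bw_k=A^{1/2}\bu .
\]
That the same $\bu$ serves for $A$ and $A^{1/2}$ is not new. It is noted in \cite{bimm} for nonsingular $A$, and in general it follows from \cite[Thm.~10]{bimm} and the convergence of Cyclic Reduction.
\end{remark}

\section{Comparison with earlier arguments}\label{sec:comp}

We consider the original proof, and two other lines of work from which a proof could be assembled.

\subsection{The Frobenius normal form}

The proof in \cite{bimm} rests on four results, numbered here as in that paper:
\begin{itemize}
\item[(a)] the characterization of M-matrices with a triplet by their Frobenius normal form, and the resulting semisimplicity of $0$ (Theorem~4 and Corollary~5);
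\item[(b)] the existence of the principal square root when $0$ is semisimple (Lemma~6);
\item[(c)] the fact that this root is an M-matrix (Theorem~7);
\item[(d)] the behavior of primary matrix functions on block triangular and reducible matrices (Lemma~8).
\end{itemize}
Each of them relies in turn on theorems quoted from the literature. The proof of Theorem~\ref{thm:main} uses none of them. Its only analytic tool is the convergence of bounded monotone sequences of real numbers.

\subsection{The binomial iteration}

The closest earlier argument is the proof of \cite[Lemma~1]{guo}. For the Riccati equation associated with $\left[\begin{smallmatrix}I&-I\\-C&I\end{smallmatrix}\right]$, Guo's iteration is $G_{k+1}=F(G_k)$ and his bound is $G_k\bu\le\bu$. Our convergence step is this special case of his proof. His lemma thus yields \emph{some} M-matrix square root with a triplet, but it is not stated for square roots, and it does not say that this root is the principal one.

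The limit is identified with $I-A^{1/2}$ in \cite[Thm.~1]{bimm2}. That proof invokes \cite[Thm.~4]{as}, the semisimplicity of the zero eigenvalue of $I-G$, a theorem on primary solutions of matrix equations, and result (c) above. In our proof, the condition $Y\in\R[A]$ in \eqref{eq:K} makes the limit a polynomial in $A$ from the start, and this chain of results is not needed.

\subsection{The binomial series}

One may also expand $(I-C)^{1/2}$ in powers of $C$. This is done for fractional powers of Laplacians of undirected graphs in \cite[Lemma~3.1]{benzi}, and it can be adapted to matrices with a triplet. One then needs the signs of the coefficients, their summability (for singular $A$ the series is used on the boundary of its disk of convergence), and a product of series or a functional calculus to square the sum. The bound $C^k\bu\le\bu$ and the location of the eigenvalues are still required. In our proof the facts about the series are replaced by the monotonicity of $F$ and the identity $2G=C+G^2$. The series has the advantage of covering every exponent in $(0,1)$, while our argument concerns only the square root.

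\section{Conclusions}\label{sec:conc}

For an M-matrix with a triplet, the existence of the principal square root, its M-matrix property and its triplet all come from one fixed point in the set \eqref{eq:K}. The three conditions defining this set match the three things to be shown: the root is a polynomial in $A$, has the sign pattern of an M-matrix, and maps $\bu$ to a nonnegative vector. Closure under multiplication then locates the eigenvalues. Singular and reducible matrices need no separate treatment.

\end{document}
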